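\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem*{theorem*}{Theorem}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\R}{\operatorname{R}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\DS}{\operatorname{DS}}
\newcommand{\Gdim}{\operatorname{Gdim}}

\title{When Smoothed Online Classification is Harder than Batch Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
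\maketitle

\begin{abstract}
We determine when multiclass PAC learnability implies online learnability against a smoothed adversary. \citet{rst} separated the two notions using labels that depend on future instances. They asked whether the separation persists if a label depends only on the instances seen so far, or only on the current instance. We show that it persists in the first case and disappears in the second. More generally, if each label depends on at most $w$ instances, the worst-case regret over classes of DS dimension $d$ is $\widetilde\Theta(\min\{T,\sqrt{dT/\sigma}+dw\})$, where $T$ is the horizon and $\sigma$ is the smoothness. We also close their gap on the size of the label space: for fixed $d$ and $\sigma$, linear regret first becomes possible at $2^{\Theta(T\log T)}$ labels. Our learner does not need to know the base measure, $\sigma$, or $w$.
\end{abstract}

\section{Introduction}

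A class of predictors $\Hcal\subseteq\Ycal^{\Xcal}$ can be learned from a batch of iid examples, or from a stream in which each label must be predicted before it is shown. Batch learnability is governed by the VC dimension for two labels, and by the Daniely--Shalev-Shwartz (DS) dimension in general \citep{ds,brukhim}. Worst-case streams are much harder, and even thresholds on an interval cannot be learned from them \citep{littlestone}.

The smoothed model \citep{rakhlin} weakens the online adversary by requiring each instance to have density at most $1/\sigma$ relative to a base measure $\mu$. For two labels, this removes the obstruction. Classes of VC dimension $d$ admit regret $\widetilde O(\sqrt{dT\log(e/\sigma)})$ when $\mu$ is known \citep{hrs,block}, and $\widetilde O(\sqrt{dT/\sigma})$ when it is not \citep{blanchard}.

\citet{rst} discovered that infinite label spaces behave differently. They constructed a class with a sample compression scheme of size one on which every learner has regret at least $T/2$, although the instances are iid. Their adversary looks ahead: its first label spells out all of $x_1,\dots,x_T$. They left open whether a separation holds in the two more usual models, where $y_t$ depends only on $x_1,\dots,x_t$, or only on $x_t$. They also left a gap for finite label spaces, where their bounds give linear regret at $2^{\Theta(T\log T)}$ labels and sublinear regret at $2^{o(T)}$ labels. To our knowledge, these remain the best results on both questions. The later characterizations of \citet{bk} concern binary labels. The multiclass bounds of \citet{transductive} and \citet{livni} give the learner advance access to the instances or to part of the stream.

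In this work, we resolve both questions. We say that the labels have \emph{memory} $w$ if each of them is a function of at most $w$ instances, in positions fixed before the game.

\begin{theorem*}\emph{(Informal)}
Over classes of DS dimension at most $d$, the worst-case regret against $\sigma$-smooth instances and labels of memory $w$ is
\[
\widetilde\Theta\Big(\min\Big\{T,\ \sqrt{dT/\sigma}+dw\Big\}\Big).
\]
The lower bound uses no future instances. In particular, one countable class with a compression scheme of size one has minimax regret exactly $T$ when the instances are iid and $y_t$ depends only on $x_1,\dots,x_t$.
\end{theorem*}

Thus the separation needs no lookahead, but it does need long memory. When $y_t$ depends only on $x_t$, every PAC learnable class is smoothed online learnable. Even then, and even when $\mu$ is known, the dependence on $1/\sigma$ is polynomial, whereas it is logarithmic for two labels. Our hard classes use labels that reveal a prefix of a hidden sequence. This device is due to \citet{hms} and was brought to the smoothed model by \citet{rst}. Our change is to let the support of the hypothesis grow along with that prefix.

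For $K$ labels, the upper bound of \citet{rst} contains the product $\sqrt{T\log K}$. We show that the true cost of the label space is additive.

\begin{theorem*}\emph{(Informal)}
Let $\sigma=1$ and let the labels be unrestricted. Over classes with $K$ labels and a compression scheme of size one, the worst-case regret is
\[
\min\Bigg\{T,\ \widetilde\Theta\big(\sqrt T\big)+\Theta\bigg(\frac{\log K}{\log\big(e+(\log K)/\sqrt T\big)}\bigg)\Bigg\}
\]
up to a constant factor. For every fixed DS dimension and smoothness, the worst-case regret is sublinear if and only if $\log K=o(T\log T)$.
\end{theorem*}

One learner achieves both upper bounds. Following \citet{hmrst}, it uses experts that only try to be right on the rounds where the best hypothesis is right. Following \citet{blanchard}, it refreshes them on dyadic blocks of time. That smoothness limits how often the past can mislead a learner is a principle of \citet{brs}. Our main new step is a version of this principle that tolerates labels chosen in hindsight. The errors made in different blocks lie in \emph{disjoint} subsets of $\Xcal$, and the only labels needed to describe all of these subsets are those of a \emph{single} compression set. The adversary's control over the labels is therefore paid for once, and not once per block. We combine the scales by chaining one-sided approximations, as \citet{abd} did for Littlestone classes.

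\section{Preliminaries}

We write $[T]=\{1,\dots,T\}$ and $x_I=(x_t)_{t\in I}$, and we assume $T\ge2$. Logarithms are natural, $C$ denotes a universal constant, and $\widetilde\Theta$ hides powers of $\log T$. As is customary, learners, labeling rules and reconstruction maps are assumed measurable, as are the events on which their outputs agree. For $b\ge0$ and $a>0$, let
\[
\psi(b,a):=\frac{b}{\log(e+b/a)}.
\]
This function is nondecreasing in both arguments and is at most $b$. For integers $i\ge0$ and $z\ge0$, we have $\log(e+z)\le i+\log(e+2^{-i}z)$, and hence
\begin{equation}\label{eq:psi}
\psi(b,2^ia)\le(1+i)\,\psi(b,a).
\end{equation}

\subsection{Smoothed Online Learning and Label Memory}

For a probability measure $\mu$ on $\Xcal$ and $\sigma\in(0,1]$, let $\operatorname{B}(\mu,\sigma)$ consist of the probability measures $\nu\le\mu/\sigma$. The adversary fixes $\nu_1,\dots,\nu_T\in\operatorname{B}(\mu,\sigma)$, and the instances $x_t\sim\nu_t$ are drawn independently. In round $t$, the learner $\Acal$ sees $x_t$, makes a possibly random prediction $\hat y_t$, and then sees $y_t$. Its regret on a given stream is
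\[
\Reg:=\max_{h\in\Hcal}\sum_{t=1}^T\ind\{h(x_t)=y_t\}-\sum_{t=1}^T\prob_{\Acal}[\hat y_t=y_t].
\]
\citet{rst} study $\R^{\mu,\sigma}_{\Acal}(T,\Hcal):=\sup_{\nu_{1:T}}\E[\sup_{y_{1:T}}\Reg]$. We refine this quantity as follows.

\begin{definition}[Label Memory]
A \emph{labeling rule of memory $w$} sets $y_t=\ell_t(x_{N_t})$, where the functions $\ell_t$ and the sets $N_t\subseteq[T]$ are fixed in advance, $t\in N_t$, and $|N_t|\le w$. The rule is \emph{causal} if $N_t\subseteq\{t-w+1,\dots,t\}$ for all $t$. We let $\R^{\mu,\sigma,w}_{\Acal}(T,\Hcal)$ be the supremum of $\E[\Reg]$ over $\nu_{1:T}$ and over all rules of memory $w$.
\end{definition}

Clearly $\R^{\mu,\sigma,w}_{\Acal}\le\R^{\mu,\sigma}_{\Acal}$. The two models left open by \citet[Section 2.1]{rst} are the rules of memory $1$ and the causal rules of memory $T$. In lower bounds, we let the rule use auxiliary randomness that is independent of the instances. This is harmless, because for each learner some value of that randomness yields at least the average regret.

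Our upper bounds also cover \emph{dependent instances}. By this we mean that the conditional law of each $x_t$ given $x_{1:t-1}$ lies in $\operatorname{B}(\mu,\sigma)$.

\subsection{PAC Learning and Sample Compression}

A class is agnostic PAC learnable exactly when its DS dimension $\DS(\Hcal)$ is finite \citep{brukhim}. The graph dimension satisfies $\DS(\Hcal)\le\Gdim(\Hcal)$. Appendix \ref{app:dim} recalls both definitions. A sample is \emph{realizable} if some $h\in\Hcal$ labels all of it correctly.

\begin{definition}[Compression Scheme]
Let $\rho$ map finite tuples of labeled examples to functions from $\Xcal$ to $\Ycal$. We call $\rho$ a compression scheme for $\Hcal$ of \emph{size $k$ and slack $\Delta$} if the following holds. For every realizable sample $S$ of at most $T$ examples, there is a tuple $S'$ of at most $k$ examples from $S$ such that $\rho(S')$ errs on at most $\Delta$ examples of $S$. When no slack is mentioned, $\Delta=0$.
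\end{definition}

Tuples may be empty or contain repetitions, which only strengthens the upper bounds. The schemes in our lower bounds keep an unordered subsample and work for all sample sizes.

\section{PAC Learnability is Not Sufficient Even Without Lookahead}

A single class provides all of our lower bounds for infinite label spaces.

\begin{theorem}\label{thm:lower}
Let $\mu$ be uniform on $\Xcal=[0,1)$. For every $k\ge1$, there is a countable class $\Hcal_k$ with a countable label space such that:
\begin{itemize}
\item[(i)] $\Hcal_k$ has a compression scheme of size $k$, and $\Gdim(\Hcal_k)\le k$.
\item[(ii)] For every $w\in[T]$, we have $\inf_{\Acal}\R^{\mu,1,w}_{\Acal}(T,\Hcal_k)\ge\min\{T,kw\}$, even if only causal rules are allowed.
\item[(iii)] For every $\sigma\in(0,1]$, we have $\inf_{\Acal}\R^{\mu,\sigma,1}_{\Acal}(T,\Hcal_k)\ge\frac17\min\{T,\sqrt{kT/\sigma}\}$.
\end{itemize}
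\end{theorem}

The case $k=1$, $w=T$ strengthens Theorem 3.1 of \citet{rst} in three ways. The labels no longer see the future, the label space is countable, and the regret rises from $T/2$ to $T$.

\begin{corollary}[Separation for Causal Labels]
The class $\Hcal_1$ is agnostic PAC learnable. Its minimax regret equals $T$ when the instances are iid uniform and each $y_t$ is a function of $x_1,\dots,x_t$.
\end{corollary}

\begin{proof}(of Theorem \ref{thm:lower})
A \emph{cell} is a nonempty interval $[a,a')\subseteq\Xcal$ with rational endpoints. A \emph{letter} is a pair $(A,\theta)$ consisting of a cell and a positive integer. A \emph{word} is a finite, possibly empty, sequence of letters, and $u_{\le s}$ denotes the first $s$ letters of the word $u$. A \emph{system} is a tuple of words $v=(v^1,\dots,v^k)$ in which the cells of all the letters are pairwise disjoint. For each system $v$, define
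\[
h_v(x):=\begin{cases}(i,v^i_{\le s})&\text{if $x$ lies in the cell of the $s$-th letter of $v^i$,}\\ (\star,v)&\text{if $x$ lies in no cell of $v$.}\end{cases}
\]
Let $\Hcal_k$ be the set of these functions. Let $\Ycal$ consist of all pairs $(i,u)$ with $i\in[k]$ and $u$ a word, together with all pairs $(\star,v)$ with $v$ a system. Both sets are countable.

\medskip\noindent\textbf{Proof of (i).}
Consider a sample labeled by $h_v$. If it contains the label $(\star,v)$, keep one such example and reconstruct $h_v$. Otherwise, for each $i$, keep an example whose label $(i,u^i)$ has the longest word. Take $u^i$ to be empty if no label starts with $i$. Each $u^i$ is a prefix of $v^i$, so $u=(u^1,\dots,u^k)$ is a system. Every sample point lies in a cell of $u$, and $h_u=h_v$ on those cells. We therefore reconstruct $h_u$.

For a pair $(x,y)$, the set $\{v:h_v(x)=y\}$ either has at most one element, or consists of all systems whose $i$-th word extends $u$, where $y=(i,u)$. Suppose that $k+1\ge2$ pairs were shattered by the loss class. Each of their sets would have at least two elements, so two of them would be of the second kind with the same $i$. These two sets are nested or disjoint, which contradicts shattering.

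\medskip\noindent\textbf{Proof of (ii).}
Let the instances be iid from $\mu$. Split $\Xcal$ into $Q$ equal cells, and let $A(x)$ be the cell containing $x$. Draw $\theta_1,\dots,\theta_T$ independently and uniformly from $[Q]$. Put $n=\min\{T,kw\}$, and divide the first $n$ rounds into at most $k$ consecutive phases of length at most $w$. If round $t$ lies in phase $i$, and this phase begins at round $s$, set
\[
y_t=\Big(i,\big((A(x_s),\theta_s),\dots,(A(x_t),\theta_t)\big)\Big).
\]
For $t>n$, draw $y_t$ uniformly from a fixed set of $Q$ labels. This rule is causal and has memory $w$.

For $t\le n$, a correct prediction must name $\theta_t$, which is independent of everything the learner has seen. So in every round the learner is correct with probability at most $1/Q$. With probability at least $1-T^2/Q$, the cells $A(x_1),\dots,A(x_n)$ are distinct. In that event, the final words of the phases, padded with empty words, form a system $v$, and $h_v$ is correct in the first $n$ rounds. Hence $\E[\Reg]\ge n(1-T^2/Q)-T/Q$. Letting $Q\to\infty$ proves (ii).

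\medskip\noindent\textbf{Proof of (iii).}
Let $r=\sqrt{kT/\sigma}$ and $g=\min\{T,\lceil r/k\rceil\}$. Split $\Xcal$ into $g$ equal intervals, called groups, and split group $j$ into $k$ equal cells $A_{j,1},\dots,A_{j,k}$. Draw the $\theta_{j,i}$ independently and uniformly from $[Q]$. Let $v$ be the system with
\[
v^i=\big((A_{1,i},\theta_{1,i}),\dots,(A_{g,i},\theta_{g,i})\big).
\]
Form $g$ consecutive blocks of $n=\lfloor T/g\rfloor$ rounds. During block $j$, let $\nu_t$ be uniform on an interval of length $\max\{\sigma,1/g\}$ that contains group $j$. This distribution is $\sigma$-smooth and gives the group mass $p=\min\{1,1/(g\sigma)\}$. In leftover rounds, let $\nu_t=\mu$. Call a round of block $j$ \emph{live} if $x_t$ lies in group $j$, and in that case set $y_t=h_v(x_t)$. In all other rounds, draw $y_t$ uniformly from a fixed set of $Q$ labels. This rule has memory $1$.

No label involves $\theta_{j,i}$ before the first round of block $j$ that visits $A_{j,i}$. So the learner is correct with probability at most $1/Q$ on such a first visit, and likewise on every round that is not live. Since $h_v$ is correct on all live rounds, $\E[\Reg]+T/Q$ is at least the expected number of first visits, which is
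\[
gk\big(1-(1-p/k)^n\big)\ge(1-1/e)\min\{gk,\ gnp\}.
\]
We have $gk\ge\min\{T,r\}$ and $gn\ge T/2$. Moreover, $g\le\max\{1,2r/k\}$ gives $T/(g\sigma)\ge\min\{T,r/2\}$. Thus $gnp\ge\frac14\min\{T,r\}$. As $(1-1/e)/4>1/7$, letting $Q\to\infty$ completes the proof.
\end{proof}

Finite subclasses of $\Hcal_1$ lead to the following bound for finite label spaces, which is proved in Appendix \ref{app:finite}.

\begin{theorem}\label{thm:finite}
Let $\mu$ be uniform on $[0,1)$. For all integers $K\ge2$ and $w\in[T]$, there is a class $\Hcal$ with $|\Ycal|=K$, with $\Gdim(\Hcal)\le1$, and with a compression scheme of size $1$, such that
\[
\inf_{\Acal}\R^{\mu,1,w}_{\Acal}(T,\Hcal)\ge\frac1{40}\min\Big\{w,\ \sqrt w+\psi\big(\log K,\sqrt w\big)\Big\}.
\]
This holds even if only causal rules are allowed.
\end{theorem}

\section{PAC Learnability is Sufficient for Short Memory or Few Labels}

We now show that the constructions above are essentially the worst possible.

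\begin{theorem}\label{thm:upper}
Let $\rho$ be a compression scheme for $\Hcal$ of size $k\ge1$. Suppose that the same $\rho$ also has size $k_0\le k$ and slack $\Delta$; the choice $k_0=k$, $\Delta=0$ is always allowed. There is a learner $\Acal$, depending only on $\rho$, $k$ and $T$, that satisfies the following for every $\mu$ and $\sigma$, where $r=\sqrt{kT/\sigma}$.
\begin{itemize}
\item[(i)] For every $w\in[T]$,
\[
\R^{\mu,\sigma,w}_{\Acal}(T,\Hcal)\le\Delta+C\big(r\log^{3/2}T+k_0w\big).
\]
\item[(ii)] If $|\Ycal|\le K<\infty$, then
\[
\R^{\mu,\sigma}_{\Acal}(T,\Hcal)\le\Delta+C\big(r\log^{3/2}T+\psi(k_0\log K,r)\big).
\]
\end{itemize}
For dependent instances, (ii) is unchanged, and (i) holds with $k_0w\log(e/\sigma)$ in place of $k_0w$.
\end{theorem}

With $k_0=k$, part (i) matches Theorem \ref{thm:lower} in all of $k$, $w$, $\sigma$ and $T$. With $k=k_0=\sigma=1$, part (ii) matches Theorem \ref{thm:finite} at $w=T$. In both cases, the only nonconstant loss is the factor $\log^{3/2}T$ on the first term. For comparison, Corollary 4.2 of \citet{rst} gives $O(\sqrt{T\Gdim(\Hcal)\log(TK/\sigma)})$. That bound can be better when $\sigma$ is small, but it is trivial once $\log K\ge T$.

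The next two corollaries, proved in Appendix \ref{app:cor}, pass from compression size to the DS dimension.

\begin{corollary}[Minimax Rate]\label{cor:rate}
If $\DS(\Hcal)\le d$ with $d\ge1$, then one learner satisfies, for all $\mu$, $\sigma$ and $w$,
\[
\R^{\mu,\sigma,w}_{\Acal}(T,\Hcal)\le C\Big(\sqrt{dT/\sigma}\,\log^2T+dw\log T\Big).
\]
For the uniform measure, the class $\Hcal_d$ forces regret at least $\frac18\min\{T,\sqrt{dT/\sigma}+dw\}$. In particular, no separation exists when $y_t$ depends only on $x_t$.
\end{corollary}

\begin{corollary}[Threshold for Linear Regret]\label{cor:threshold}
Fix $d\ge1$, $\sigma\in(0,1]$, and sequences $w_T\in[T]$ and $K_T\in\{2,3,\dots\}\cup\{\infty\}$. Let $V_T$ be the supremum of $\inf_{\Acal}\R^{\mu,\sigma,w_T}_{\Acal}(T,\Hcal)$ over all base measures and all classes with $\DS(\Hcal)\le d$ and $|\Ycal|\le K_T$. Then
\[
V_T=o(T)\quad\Longleftrightarrow\quad\min\Big\{\frac{w_T}{T},\ \frac{\log K_T}{T\log T}\Big\}\to0.
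\]
\end{corollary}

\begin{proof}(of Theorem \ref{thm:upper})
Let $\gamma=1$ for independent instances and $\gamma=1/\sigma$ for dependent ones. In case (i), fix the labeling rule. We treat both cases together by setting
\[
(b,c)=(k_0w\log\gamma,\ k_0w)\ \text{ in case (i)},\qquad (b,c)=(k_0\log K,\ 0)\ \text{ in case (ii)}.
\]
Put
\[
L=4k\log(T+1),\qquad L_j=2^jL,\qquad\lambda_j=\frac{2T}{\sigma2^j},\qquad R=\sqrt{LT/\sigma}=2r\sqrt{\log(T+1)}.
\]
The regret never exceeds $T$, so in the analysis we may assume $R\le T$. Then $L\le\sigma T$, and in particular $\gamma\le T$.

\medskip\noindent\textbf{Step 1: The learner.}
For a tuple $\tau$ of rounds, write $\rho_\tau=\rho((x_t,y_t)_{t\in\tau})$. There are at most $(T+1)^k$ tuples of length at most $k$. For $0\le j\le\lfloor\log_2T\rfloor$, divide $[T]$ into $2^j$ consecutive blocks of length at most $2T/2^j$. An expert of level $j$ assigns to each block a tuple $\tau$ of at most $k$ rounds that precede the block. Throughout that block, it predicts $\rho_\tau(x_t)$. The set $\Fcal_j$ of these experts has size at most $(T+1)^{k2^j}=e^{L_j/4}$. We let $\Acal$ be the learner that Lemma \ref{lem:chain} provides for these sets.

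\medskip\noindent\textbf{Step 2: Errors lie in disjoint sets.}
Fix a stream and a best hypothesis $h$ in hindsight. Let $G_0$ be the set of rounds on which $h$ is correct. Choose a tuple $\tau_0$ of at most $k_0$ rounds such that $f:=\rho_{\tau_0}$ errs on at most $\Delta$ rounds of $G_0$. Let $G\subseteq G_0$ be the set of rounds on which $f$ is also correct. If $q_t$ denotes the distribution of the learner's prediction, then
\begin{equation}\label{eq:G}
\Reg\le\Delta+|G|-\sum_{t=1}^Tq_t(y_t).
\end{equation}

Fix a level $j$ and let $M=2^j$. For $m\in[M]$, the examples in the rounds of $G$ that precede block $m$ are realizable. So there is a tuple $\tau_m$ of at most $k$ of these rounds such that $f_m:=\rho_{\tau_m}$ is correct on all of them. The tuples $\tau_1,\dots,\tau_M$ define an expert in $\Fcal_j$. Since $y_t=f(x_t)$ on $G$, we have
\begin{equation}\label{eq:fm}
f_m=\rho\big((x_t,f(x_t))_{t\in\tau_m}\big).
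\end{equation}
Define
\begin{equation}\label{eq:Am}
A_m:=\big\{x:\ f_m(x)\ne f(x),\ \text{ and }\ f_{m'}(x)=f(x)\text{ for all }m'>m\big\}.
\end{equation}
These sets are pairwise disjoint, whatever the functions $f,f_1,\dots,f_M$ may be.

Suppose that the expert errs on a round $t\in G$ in block $m$. Then $f_m(x_t)\ne y_t=f(x_t)$. For every $m'>m$, round $t$ precedes block $m'$, so $f_{m'}(x_t)=y_t=f(x_t)$. Hence $x_t\in A_m$. Writing $m(t)$ for the block containing $t$, we conclude that the expert errs on at most $|\{t:x_t\in A_{m(t)}\}|$ rounds of $G$.

\medskip\noindent\textbf{Step 3: A union bound.}
A \emph{description} is a list $(\tau_0,\dots,\tau_M)$ of tuples of rounds, where $\tau_0$ has length at most $k_0$ and the others have length at most $k$. In case (ii), it also specifies a label for each entry of $\tau_0$. Given a description, let $I$ be the set of rounds that appear in it. In case (i), we add to $I$ the sets $N_t$ for $t\in\tau_0$. In both cases,
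\[
|I|\le k(M+1)+c\le L_j+c.
\]

A fixed description defines $f$ as a function of $x_I$ alone. Indeed, the labels of $\tau_0$ come from the labeling rule in case (i) and from the description in case (ii). Through \eqref{eq:fm} and \eqref{eq:Am}, it then defines disjoint sets $A_1,\dots,A_M$ as functions of $x_I$ alone. Disjointness gives
\[
\sum_{t=1}^T\mu(A_{m(t)})\le\frac{2T}{M}\sum_{m=1}^M\mu(A_m)\le\sigma\lambda_j.
\]
By Lemma \ref{lem:tail}, the count $Z=|\{t\notin I:x_t\in A_{m(t)}\}|$ satisfies $\prob[Z\ge u]\le\gamma^{|I|}(e\lambda_j/u)^u$ for all $u\ge e\lambda_j$.

There are at most $(T+1)^{k(M+1)}$ descriptions in case (i), and at most $K^{k_0}$ times this bound in case (ii). Since $\gamma\le T$, the sum of $\gamma^{|I|}$ over all descriptions is at most $(T+1)^{2k(M+1)}e^b\le e^{L_j+b}$ in either case. Take
\[
u=e^2\lambda_j+2L_j+2\psi(b,\lambda_j).
\]
Then $\log(u/(e\lambda_j))\ge1$. With $z=b/\lambda_j$, we also have
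\[
\frac{u}{e\lambda_j}\ge e+\frac2e\cdot\frac{z}{\log(e+z)}\ge\frac2e\cdot\frac{e+z}{\log(e+z)}\ge\sqrt{e+z},
\]
where the last step uses $\log y\le(2/e)\sqrt y$ for $y>0$. Therefore $u\log(u/(e\lambda_j))\ge2L_j+b$. It follows that, with probability at least $1-e^{-L_j}\ge1-(T+1)^{-4}$, every description has $Z<u$.

This event depends only on the instances. On it, the expert of Step 2 errs on at most
\[
E_j:=e^2\lambda_j+3L_j+2\psi(b,\lambda_j)+c
\]
rounds of $G$, because $u+|I|\le E_j$. In case (ii), this holds for all label sequences at once. The probability that the event fails at some level is at most $(T+1)^{-3}$, so failures add at most $1$ to the expected regret.

\medskip\noindent\textbf{Step 4: Summing over the levels.}
Since $1\le R/L\le T$, there is an integer $0\le J\le\lfloor\log_2T\rfloor$ with $L_J\le R<2L_J$. The identity $\lambda_jL_j=2R^2$ gives $\lambda_J\le4R$, and also $L_j\le\lambda_j$ for $j\le J$. Put $\Lambda=2\psi(b,4R)+c$. By \eqref{eq:psi}, for $j\le J$,
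\[
E_j\le11\lambda_j+(1+J-j)\Lambda.
\]
Hence $E_J\le44R+\Lambda$, and for $1\le j\le J$,
\[
L_j(E_{j-1}+E_j)\le66R^2+\big(3+2(J-j)\big)2^{j-J}R\Lambda.
\]
The series $\sum_{i\ge0}\sqrt{(3+2i)2^{-i}}$ converges, and $\sqrt{TL}\le R$. So Lemma \ref{lem:chain} and \eqref{eq:G} give
\[
\Reg\le\Delta+O\big((J+1)R+\sqrt{R\Lambda}+\Lambda\big)=\Delta+O\big(r\log^{3/2}T+\Lambda\big).
\]

In case (i), we have $\Lambda\le2b+c=k_0w(1+2\log\gamma)$, as required. In case (ii), let $\kappa=4R/r=8\sqrt{\log(T+1)}$. If $b\le\kappa^2r$, then $\Lambda\le2b=O(r\log T)$. Otherwise $b/(4R)\ge\sqrt{b/r}$, and the inequality $\log(e+\sqrt y)\ge\frac12\log(e+y)$ gives $\Lambda\le4\psi(b,r)$. This proves (ii).
\end{proof}

\section{Discussion}

At fixed DS dimension and smoothness, an adversary needs two resources to force linear regret. Some labels must depend on a constant fraction of the instances, and there must be $2^{\Omega(T\log T)}$ labels. Together these resources suffice, and knowledge of the future does not change the worst-case rates beyond logarithmic factors.

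These are worst-case statements over classes. They do not characterize the individual learnable pairs $(\Hcal,\mu)$, which is a separate question of \citet{rst}. Our rates also leave logarithmic factors undetermined, which suggests the following question.
\begin{center}
Does every class of DS dimension $d$ admit regret $O(\sqrt{dT/\sigma}+dw)$ against labels of memory $w$?
\end{center}

\appendix

\section{Combinatorial Dimensions}\label{app:dim}

\begin{definition}[DS Dimension]
A finite nonempty set $P\subseteq\Ycal^n$ is a \emph{pseudo-cube} if, for every $y\in P$ and $i\in[n]$, some element of $P$ differs from $y$ in coordinate $i$ and nowhere else. We let $\DS(\Hcal)$ be the supremum of those $n$ for which the restriction of $\Hcal$ to some $n$ points contains a pseudo-cube.
\end{definition}

\begin{definition}[Graph Dimension]
We let $\Gdim(\Hcal)$ be the VC dimension of the loss class $\{(x,y)\mapsto\ind\{h(x)\ne y\}:h\in\Hcal\}$.
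\end{definition}

To see that $\DS(\Hcal)\le\Gdim(\Hcal)$, fix an element $y$ of a pseudo-cube on $x_1,\dots,x_n$. For any $U\subseteq[n]$, changing the coordinates in $U$ one at a time produces an element that differs from $y$ exactly on $U$. So the loss class shatters the pairs $(x_i,y_i)$.

\section{Helper Lemmas}

\begin{lemma}[Hitting Data-Dependent Sets]\label{lem:tail}
Let $\gamma=1$ for independent instances and $\gamma=1/\sigma$ for dependent ones. Fix $I\subseteq[T]$ and $\lambda>0$. For $t\notin I$, let $D_t\subseteq\Xcal$ be a set determined by $x_I$, and suppose that $\sum_{t\notin I}\mu(D_t)\le\sigma\lambda$ for every value of $x_I$. Then for $u\ge e\lambda$,
\[
\prob\big[\,|\{t\notin I:x_t\in D_t\}|\ge u\,\big]\le\gamma^{|I|}(e\lambda/u)^u.
\]
\end{lemma}

\begin{proof}
Let $n=\lceil u\rceil$, and let $U\subseteq[T]\setminus I$ have size $n$. We claim that the law of $(x_I,x_U)$ is at most $\gamma^{|I|}\sigma^{-n}\,\pi\otimes\mu^{n}$, for a probability measure $\pi$ that does not depend on $U$.

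For independent instances, take $\pi$ to be the law of $x_I$. For dependent instances, take $\pi=\mu^{|I|}$. The conditional law of $x_t$ given any subset of the earlier instances is an average of $\sigma$-smooth laws, so it is at most $\mu/\sigma$. Integrating out the coordinates in $I\cup U$ from last to first proves the claim.

A union bound over $U$ now bounds the probability in question by
\[
\gamma^{|I|}\int\sum_{|U|=n}\ \prod_{t\in U}\frac{\mu(D_t)}{\sigma}\,d\pi\le\gamma^{|I|}\frac{\lambda^n}{n!}\le\gamma^{|I|}\Big(\frac{e\lambda}{n}\Big)^n\le\gamma^{|I|}\Big(\frac{e\lambda}{u}\Big)^u.\qedhere
\]
\end{proof}

An \emph{expert} $\xi$ predicts a label $\xi_t$ as a function of $(x_{1:t},y_{1:t-1})$. The next lemma chains experts whose accuracy is known only on a set $G$ of rounds. \citet{abd} carry out such an argument for covers that are valid on every stream. Our covers are accurate only with high probability, so we need a bound that adapts to the realized stream. We obtain it by defensive forecasting \citep{vovk}, using the second-order inequality of \citet{cms}. See \citet{livni} for a related use of second-order bounds in binary chaining.

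\begin{lemma}[One-Sided Chaining]\label{lem:chain}
Let $L\ge4\log(T+1)$ and $L_j=2^jL$. For $0\le j\le\lfloor\log_2T\rfloor$, let $\Fcal_j$ be a nonempty set of at most $e^{L_j/4}$ experts. There is a learner, predicting from distributions $q_t$ determined by $(x_{1:t},y_{1:t-1})$, with the following property.

Take any stream, any $G\subseteq[T]$, and any $0\le J\le\lfloor\log_2T\rfloor$. Suppose that for each $j\le J$, some expert $\xi^j\in\Fcal_j$ errs on at most $E_j$ rounds of $G$. Then
\[
|G|-\sum_{t=1}^Tq_t(y_t)\le E_J+2\sqrt{TL}+5L_J+3\sum_{j=1}^J\sqrt{L_j(E_{j-1}+E_j)}.
\]
\end{lemma}

\begin{proof}
\textbf{The potential.}
Let $Y_t$ be the finite set of labels that the experts predict in round $t$, and treat all other labels as one symbol $\bot$. The learner chooses a distribution $q_t$ on $Y_t$ and an auxiliary distribution $p_t$ on $Y_t\cup\{\bot\}$.

A \emph{link} of level $0$ is an expert $\xi\in\Fcal_0$. For such a link, put
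\[
\phi_t=\ind\{\xi_t=y_t\}-q_t(y_t),\qquad a_t=\phi_t-p_t(\xi_t)+\max_{y\in Y_t}p_t(y),\qquad v_t=1.
\]
A link of level $j\ge1$ is a pair $(\xi,\xi')\in\Fcal_j\times\Fcal_{j-1}$. For such a link, put
\[
\phi_t=\ind\{\xi_t=y_t\}-\ind\{\xi'_t=y_t\},\qquad a_t=\phi_t-p_t(\xi_t)+p_t(\xi'_t),\qquad v_t=\phi_t^2.
\]
Define
\[
W_t=\sum_j\ \sum_{\text{links of level }j}\ \sum_{\eta\in\{\frac12,\frac13,\dots,\frac1{T+1}\}}\exp\Big(-L_j+\sum_{s\le t}(\eta a_s-\eta^2v_s)\Big).
\]
Level $j$ has at most $e^{L_j/2}$ links, so $W_0\le(\lfloor\log_2T\rfloor+1)\,Te^{-L/2}\le1$.

We claim that some choice of $(p_t,q_t)$ ensures $W_t\le W_{t-1}$ for every $y_t$. For fixed $y_t$, the quantity $W_t$ is continuous and convex in $(p_t,q_t)$. By the minimax theorem, it suffices to respond to each distribution $\pi$ on $Y_t\cup\{\bot\}$ with a pair for which $\E_{y_t\sim\pi}[W_t]\le W_{t-1}$.

Take $p_t=\pi$, and let $q_t$ be the point mass on a label of $Y_t$ with the largest $\pi$-probability. Every link then has $a_t=\phi_t-\E\phi_t$, $|\phi_t|\le1$, and $v_t\ge\phi_t^2$. Since $e^{z-z^2}\le1+z$ for $z\ge-1/2$,
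\[
\E\,e^{\eta a_t-\eta^2v_t}\le(1+\eta\,\E\phi_t)\,e^{-\eta\,\E\phi_t}\le1.
\]
This proves the claim. The learner makes such a choice in every round.

It follows that $W_T\le1$ on every stream. So each link of level $j$ satisfies $\sum_ta_t\le\eta V+L_j/\eta$ for every $\eta$ in the grid, where $V=\sum_tv_t\le T$. Taking $1/\eta=\max\{2,\lceil\sqrt{V/L_j}\,\rceil\}$ gives
\begin{equation}\label{eq:link}
\sum_{t=1}^Ta_t\le2\sqrt{VL_j}+2L_j.
\end{equation}

\noindent\textbf{The chain.}
Let $G_j$ be the set of all rounds on which $\xi^j$ is correct, and put $s_j=|G_j|-|G|$. Then
\begin{equation}\label{eq:sym}
|G_j\triangle G|=2|G\setminus G_j|+s_j\le2E_j+s_j.
\end{equation}
Let $i$ be the first index $j\le J$ with $s_j>0$, or let $i=J$ if there is none. Put $s=\max\{s_i,0\}$. If $s_i>0$, then $s-s_i=0$. Otherwise $s-s_i=-s_J\le E_J$. So $s-s_i\le E_J$ in both cases.

Consider the links $\xi^0,(\xi^1,\xi^0),\dots,(\xi^i,\xi^{i-1})$, and let $V_0,\dots,V_i$ be their values of $V$. In round $t$, their increments $a_t$ sum to
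\[
\ind\{\xi^i_t=y_t\}-q_t(y_t)-p_t(\xi^i_t)+\max_{y\in Y_t}p_t(y)\ \ge\ \ind\{\xi^i_t=y_t\}-q_t(y_t).
\]
Summing over $t$ and applying \eqref{eq:link} yields
\[
|G|-\sum_{t=1}^Tq_t(y_t)\le-s_i+\sum_{j=0}^i\Big(2\sqrt{V_jL_j}+2L_j\Big).
\]
Here $V_0=T$, and $V_j=|G_j\triangle G_{j-1}|$ for $j\ge1$. Since $s_j\le0$ for $j<i$, inequality \eqref{eq:sym} gives
\[
V_j\le2(E_{j-1}+E_j)+s\,\ind\{j=i\}\qquad(1\le j\le i).
\]
The extra term $s$ contributes at most $2\sqrt{sL_i}\le s+L_J$ to the sum. The lemma now follows from $s-s_i\le E_J$, $\sum_{j\le J}2L_j\le4L_J$, and $2\sqrt2\le3$.
\end{proof}

\section{Proof of Theorem \ref{thm:finite}}\label{app:finite}

\begin{proof}
Let the instances be iid uniform. We call a round \emph{idle} if its label is a fresh uniform draw from $\Ycal$. The comparators below do not depend on the idle labels. On an idle round, the comparator and the learner are therefore both correct with probability $1/K$, and the round does not affect their expected difference. All rounds after round $w$ are idle.

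Put $z=(\log K)/\sqrt w$ and $s=z/(3\log(e+z))$, so that
\[
\sqrt w+\psi(\log K,\sqrt w)=(1+3s)\sqrt w.
\]

\noindent\textbf{Case $s<1$.}
Let $\Hcal$ consist of two constant functions. This class has graph dimension $1$ and a compression scheme of size $1$. Label each of the first $w$ rounds by a fair choice between the two constants, and compare with the more frequent one. By Khintchine's inequality, the expected regret is at least $\sqrt{w/8}\ge(1+3s)\sqrt w/12$.

\medskip\noindent\textbf{Case $s\ge1$.}
Let $m=\min\{w,\lfloor s^2\rfloor\}$ and $g=\lfloor\sqrt{w/m}\rfloor$. Then
\[
\tfrac12\sqrt{wm}\le gm\le\sqrt{wm}\qquad\text{and}\qquad g^2m\le w.
\]
Split $[0,1)$ into $g$ equal groups, and split each group into $m$ equal cells. Let $\mathcal W$ be the set of words that use distinct cells of this partition, in nondecreasing order of their groups, with every $\theta$ in $\{1,2\}$. This set is closed under taking prefixes, and $|\mathcal W|\le(2m+1)^{gm}$.

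Let $\Hcal=\{h_v:v\in\mathcal W\}\subseteq\Hcal_1$. It inherits the compression scheme and the bound on the graph dimension from Theorem \ref{thm:lower}. It uses at most $2|\mathcal W|$ labels. Since $6m\le6s^2\le z^2$,
\[
\log(2|\mathcal W|)\le\sqrt{wm}\,\log(6m)\le2s\sqrt w\,\log z\le z\sqrt w=\log K.
\]
We add unused labels so that $|\Ycal|=K$.

Divide the first $g^2m$ rounds into $g$ blocks of length $gm$. The adversary maintains a word $u$, which is initially empty. A round of block $j$ is \emph{live} if $x_t$ lies in a cell $A$ of group $j$ that does not yet occur in $u$. On a live round, the adversary appends $(A,\theta_t)$ to $u$, with $\theta_t$ uniform in $\{1,2\}$, and gives the label $(1,u)$. All other rounds are idle. This rule is causal and has memory $w$.

The final word $v$ lies in $\mathcal W$, and $h_v$ is correct on every live round. On such a round, the learner is correct with probability at most $1/2$. Each of the $gm$ cells has mass $1/(gm)$, so it is visited during its own block with probability at least $1-1/e$. Hence
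\[
\E[\Reg]\ge\frac{1-1/e}{2}\,gm\ge\frac{\sqrt{wm}}7\ge\frac17\min\Big\{w,\ s\sqrt{w/2}\Big\}\ge\frac1{40}\min\big\{w,\ (1+3s)\sqrt w\big\}.
\]
The last step uses $1+3s\le4s$ and $28\sqrt2<40$.
\end{proof}

\section{Proof of Corollaries \ref{cor:rate} and \ref{cor:threshold}}\label{app:cor}

We use the optimal sample complexity of realizable multiclass learning.

\begin{lemma}[\citealp{pabbaraju}]\label{lem:pac}
If $\DS(\Hcal)\le d$, then there is a deterministic batch learner with the following guarantee. For every realizable distribution and all $\varepsilon,\delta\in(0,1)$, given at least $C(d+\log(2/\delta))/\varepsilon$ iid examples, it returns a predictor of error at most $\varepsilon$ with probability at least $1-\delta$.
\end{lemma}

The next lemma is the standard conversion of a learner into a compression scheme \citep{dmy}. We include its proof because we need one reconstruction map to serve two levels of accuracy.

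\begin{lemma}\label{lem:boost}
Let $\DS(\Hcal)\le d$ with $d\ge1$. There is an integer $n_0=O(d)$, depending only on $d$, and a compression scheme $\rho$ for $\Hcal$ of size $k=n_0(\lfloor18\log T\rfloor+1)$. For every $\varepsilon\in(0,1)$, the same $\rho$ has size $n_0\lceil18\log(1/\varepsilon)\rceil$ and slack $\varepsilon T$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:pac}, with both of its parameters equal to $1/6$, gives a learner whose expected error on $n_0=O(d)$ examples is at most $1/3$. Let $\rho$ split its input into consecutive groups of $n_0$ examples, run this learner on each group, and take a plurality vote. Where this is undefined, let $\rho$ return a fixed function.

Fix a nonempty realizable sample $S$ of at most $T$ examples. For each distribution on $S$, some $n_0$-tuple from $S$ yields error at most $1/3$. By the minimax theorem, there is a distribution over $n_0$-tuples under which each example of $S$ is misclassified with probability at most $1/3$. Draw $s$ tuples independently from it. By Hoeffding's inequality, their vote errs on any given example with probability at most $e^{-s/18}$. So some choice of the $s$ tuples errs on at most $Te^{-s/18}$ examples. This number is less than $1$ for $s=\lfloor18\log T\rfloor+1$, and at most $\varepsilon T$ for $s=\lceil18\log(1/\varepsilon)\rceil$.
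\end{proof}

\begin{proof}(of Corollary \ref{cor:rate})
For the upper bound, apply Theorem \ref{thm:upper}(i) to the scheme of Lemma \ref{lem:boost}, with $k_0=k=O(d\log T)$ and $\Delta=0$.

For the lower bound, note that $\DS(\Hcal_d)\le\Gdim(\Hcal_d)\le d$. Since $\mu\in\operatorname{B}(\mu,\sigma)$, part (ii) of Theorem \ref{thm:lower} holds for every $\sigma$. Averaging parts (ii) and (iii) of that theorem with weights $1/8$ and $7/8$ gives the claim.
\end{proof}

\begin{proof}(of Corollary \ref{cor:threshold})
Suppose that the minimum tends to $0$, and fix $\varepsilon,\delta\in(0,1)$. Use the scheme of Lemma \ref{lem:boost} with $k_0=n_0\lceil18\log(1/\varepsilon)\rceil$ and $\Delta=\varepsilon T$. The number $k_0$ does not depend on $T$, and it is at most $k$ once $T$ is large. Moreover, $r=\Theta(\sqrt{T\log T})$, so
\[
r\log^{3/2}T=o(T)\qquad\text{and}\qquad\psi(k_0\delta T\log T,\ r)=(2+o(1))\,k_0\delta T.
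\]
For each large $T$, either $w_T\le\delta T$ or $\log K_T\le\delta T\log T$. The corresponding part of Theorem \ref{thm:upper} then gives $\limsup_TV_T/T\le\varepsilon+2Ck_0\delta$. Letting $\delta\to0$ and then $\varepsilon\to0$ shows that $V_T=o(T)$.

Conversely, suppose that for some $\delta>0$ and infinitely many $T$, both $w_T\ge\delta T$ and $\log K_T\ge\delta T\log T$. For large such $T$, apply Theorem \ref{thm:finite} with $w=w_T$ and $K=\lfloor T^{\delta T}\rfloor\le K_T$. Since
\[
\psi(\log K,\sqrt w)\ge\psi(\log K,1)=(1+o(1))\,\delta T,
\]
we obtain $\limsup_TV_T/T\ge\delta/40$.
\end{proof}

\end{document}
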